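# Correlated Noise for a Moving Clipping Geometry: Constant-Competitive Private SGD without Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometry-aware clipping reshapes the clipping ellipsoid of differentially private SGD during training. Correlated-noise mechanisms, in contrast, plan their noise around sensitivities known in advance. We ask how much accuracy is lost by not knowing the future geometry, and show that the loss is a universal constant. For every linear optimizer, our online mechanism has total squared error at most 8 times that of the best clipping matrices and Gaussian noise chosen jointly in hindsight. This holds for every dimension and horizon, even when the geometry is computed from earlier noisy outputs. No online choice of clipping matrices achieves a factor below 2, and the per-step optimal matrices of GeoClip can lose a factor $\sqrt d/2$. For SGD, we also determine the optimum for every sequence of covariances up to universal constants. It is governed by a sum over time scales, whose sharp leading coefficient we identify.

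## 1 Introduction

Differentially private SGD [1] clips each gradient and adds Gaussian noise. One way to improve it is to adapt the clipping region. GeoClip, introduced by Gilani, Tasnim, Sankar and Kosut [2], clips to an ellipsoid $\{x:\|M_tx\|\le1\}$. Given a covariance estimate $\Sigma_t$ built from earlier releases, it minimizes the noise of the current step subject to $\operatorname{Tr}(M_t^\top M_t\Sigma_t)\le\gamma$, a constraint that controls the clipping probability. A second improvement is to correlate the noise across steps so that it partly cancels [3, 4]. Gilani et al. note that the two ideas had not been combined.

Combining them raises a question that neither faces alone. With correlated noise, later releases measure each gradient again, so the best way to clip it depends on geometries that have not yet appeared. Those geometries in turn depend on the noise added now. *How much does it cost not to know the future geometry?*

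Earlier work treats scalar schedules. Belay et al. [5] rescale a fixed correlated noise by a changing clipping threshold. Kalinin and Andersson [6] bound the optimal error for learning-rate schedules known in advance. Their general upper bound requires slow variation, and their lower bound depends on the running minimum of the schedule. For constant sensitivity, the leading constant was found by Henzinger, Upadhyay and Upadhyay [7].

The closest online work is by Nikolov, Tang and Ullman [8]. They factorize a matrix whose rows, or whose columns, arrive one at a time, within polylogarithmic factors of the optimal maximum error. Nikolov and Tang [9] study adaptively chosen queries. Our problem has both kinds of arrival: each step brings a new block column and requires an immediate answer to a block row. The mechanism also chooses its own clipping sets, and we measure total squared error. We know of no earlier constant competitive ratio for this problem, even when $d=1$.

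Our contributions are as follows.

1. We give an 8-competitive mechanism for every causal linear workload and every adaptively chosen geometry (Theorem 1). A variant is 4-competitive for non-adaptive sequences.
2. We show that choosing the clipping matrices online costs a factor of at least 2 (Theorem 2).
3. We prove a multiscale formula for the SGD optimum that requires neither slow variation nor commuting covariances (Theorem 3).
4. We use the formula to obtain a constant-competitive SGD mechanism that stores only $O(\log T)$ matrices of size $d\times d$ (Theorem 4).
5. We show that two direct ways of combining adaptive clipping with correlated noise lose polynomial factors (Section 4).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $|Y|=(Y^\top Y)^{1/2}$. Negative powers of a positive semidefinite matrix are taken on its range. A matrix $W\in\mathbb R^{Td\times Td}$ has $d\times d$ blocks $W_{ut}$, block rows $W_{u\cdot}$ and block columns $W_{\cdot t}$. The letter $C$ denotes universal constants.

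## 2 General Framework

A *workload* is a block lower triangular matrix $W$ with invertible diagonal blocks. It maps gradients to the quantities that the optimizer needs. For SGD these are the prefix sums, so $W_{ut}=I_d$ for $u\ge t$. Momentum, learning-rate schedules and preconditioning give other workloads.

Step $t$ reveals a center $a_t$, a matrix $\Sigma_t\succ0$ and the column $W_{\cdot t}$. All three may be arbitrary functions of earlier outputs. The mechanism chooses an invertible $M_t$ satisfying
$$\operatorname{Tr}(M_t^\top M_t\Sigma_t)\le\gamma. \tag{1}$$
It receives the gradient $g_t$ of a fresh example, clips it, and outputs $y_t$:
$$x_t=\frac{g_t-a_t}{\max(1,\|M_t(g_t-a_t)\|)},\qquad y_t=\sum_{s\le t}W_{ts}(x_s+a_s)+\xi_t .$$
Neighboring datasets differ by replacing one example with a null example, for which $x_t=0$. We require $\frac1{2\sigma^2}$-zero-concentrated privacy (zCDP) [10]: for every $\alpha>1$, the Rényi divergence of order $\alpha$ between the two output laws is at most $\alpha/(2\sigma^2)$. One pass of GeoClip with noise multiplier $\sigma$ has this guarantee.

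Suppose the whole sequence were known in advance. Adding $\mathcal N(0,\sigma^2X^{-1})$ to $(x_1,\dots,x_T)$ meets the privacy requirement exactly when $X_{tt}\preceq M_t^\top M_t$ for all $t$. The best total squared error for given clipping matrices is therefore $\sigma^2\operatorname{cost}(M)$, where
$$\operatorname{cost}(M)=\inf\{\operatorname{Tr}(WX^{-1}W^\top):X\succ0,\ X_{tt}\preceq M_t^\top M_t\ \ \forall t\}.$$
Optimizing over $M$ subject to (1) gives our benchmark:
$$\mathrm{OPT}=\inf\{\operatorname{Tr}(WX^{-1}W^\top):X\succ0,\ \operatorname{Tr}(X_{tt}\Sigma_t)\le\gamma\ \ \forall t\}. \tag{2}$$
The benchmark allows arbitrary correlations across time and coordinates. For adaptive sequences, it is evaluated on the sequence that actually occurred.

**Theorem 1 (The price of an unknown geometry).** *For every $d$, $T$ and adaptive rule generating $(a_t,\Sigma_t,W_{\cdot t})$, Algorithm 1 satisfies (1), is $\frac1{2\sigma^2}$-zCDP, and has*
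$$\mathbb E\sum_{t=1}^T\|\xi_t\|^2\le8\sigma^2\,\mathbb E[\mathrm{OPT}].$$
*If $(\Sigma_t,W_{\cdot t})_{t\le T}$ is a fixed sequence revealed online, a variant achieves $4\sigma^2\,\mathrm{OPT}$.*

The proof is in Appendix A.

**Remark 1.** For $W=I$, problem (2) splits into $T$ copies of the optimization problem in [2]. Algorithm 1 then makes GeoClip's choice $M_t^\top M_t=\gamma\Sigma_t^{-1/2}/\operatorname{Tr}\Sigma_t^{1/2}$ and adds GeoClip's noise.

The squared error is what enters the convergence bound.

**Corollary 1 (Convergence).** *Let $f\ge f^*$ have an $L$-Lipschitz gradient. Run Algorithm 1 on the SGD workload with $\theta_{t+1}=\theta_1-\eta y_t$. Assume $\|g_t\|,\|a_t\|\le G$. Assume also that, conditionally on the past, $\mathbb Eg_t=\nabla f(\theta_t)$ and $\mathbb E(g_t-a_t)(g_t-a_t)^\top\preceq\Sigma_t$. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{2(f(\theta_1)-f^*)}{\eta T}+L\eta G^2+\underbrace{\frac{8L^2\eta^2\sigma^2\,\mathbb E[\mathrm{OPT}]}{T}}_{\text{privacy noise}}+\underbrace{4G^2\gamma^2}_{\text{clipping}} .$$

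Some loss is unavoidable, even if the noise may be designed with hindsight.

**Theorem 2 (Lower bound).** *For the SGD workload and every $c<2$, there are $d$ and $T$ with the following property. Every possibly randomized rule that chooses $M_t$ from $\Sigma_1,\dots,\Sigma_t$ subject to (1) has $\mathbb E\operatorname{cost}(M)\ge c\,\mathrm{OPT}$ on some fixed sequence.*

Appendix B gives the proof. We turn next to the value of OPT. For matrices $Q_t\succeq0$, let
$$\nu(Q)=\big\|W\operatorname{diag}(Q_1^{1/2},\dots,Q_T^{1/2})\big\|_* .$$
Write $p\Sigma=(p_t\Sigma_t)_{t\le T}$. Standard duality (Lemma 1) gives
$$\mathrm{OPT}=\frac1\gamma\max_{p\ge0,\ \sum_tp_t=1}\nu(p\Sigma)^2. \tag{3}$$
For an interval $J$ of steps, define
$$\phi(J)=\operatorname{Tr}\Big(|J|\sum_{t\in J}Q_t\Big)^{1/2}.$$
This equals $|J|\operatorname{Tr}\bar Q_J^{1/2}$, where $\bar Q_J$ is the average over $J$. It is the trace of a square root that governs GeoClip, evaluated on a window.

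**Theorem 3 (Multiscale formula).** *Take the SGD workload with $T=2^n$ and any $Q_1,\dots,Q_T\succeq0$. Let $\Phi$ be the sum of $\phi(J)$ over all dyadic intervals $J\subseteq[T]$. For every integer $m\ge2$,*
$$\Big|\nu(Q)-\frac{\ln2}{\pi}\,\Phi\Big|\le C\Big(\frac{\ln m}{m}\,\Phi+m\,\phi([T])\Big).$$
*In particular, $\nu(Q)=(\frac{\ln2}{\pi}+o(1))\Phi$ as $\Phi/\phi([T])\to\infty$, uniformly in $d$ and $Q$.*

**Remark 2.** For $Q_t=\Sigma$, Theorem 3 gives $\nu\sim\frac1\pi T\ln T\operatorname{Tr}\Sigma^{1/2}$, in agreement with [7]. Dyadic criteria for Schatten norms are classical for scalar weights [11, 12]. Here the weights are arbitrary matrices, the constants do not depend on $d$, and the leading coefficient is exact. The proof is in Appendix C.

## 3 Algorithm Overview

**Pricing each step.** The algorithm assigns a price $p_t>0$ to constraint (1) and never revises it. Put
$$H_t=\sum_{s\le t}p_sW_{\cdot s}\Sigma_sW_{\cdot s}^\top,\qquad M_t^\top M_t=W_{\cdot t}^\top H_t^{-1/2}W_{\cdot t}, \tag{4}$$
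where $p_t$ is chosen to make (1) an equality. The ellipsoid is then wide in directions where earlier steps have already paid for noise. This combines the online primal–dual method [13] with the square-root potential of AdaGrad [14].

**Measuring causally.** Let $B_t=(p_t\Sigma_t)^{1/2}$, $Z=W\operatorname{diag}(B_1,\dots,B_T)$ and $v_t=B_t^{-1}x_t$, so that $Wx=Zv$. Define
$$S_t=\Big(\sum_{u\le t}Z_{u\cdot}^\top Z_{u\cdot}\Big)^{1/2},\qquad\Delta_t=S_t-S_{t-1},\qquad S_0=0 .$$
The matrix $S_t$ is known at step $t$. It is supported on the first $t$ blocks and is invertible there. Operator monotonicity of the square root gives $\Delta_t\succeq0$. Measuring the increments of an increasing matrix sequence is also the approach of [8].

**Algorithm 1 (Online correlated clipping).** Set $r_0=0\in\mathbb R^{Td}$. For $t=1,\dots,T$:

1. Choose $p_t$ and $M_t$ by (4). Compute $x_t$ and $v_t$.
2. Measure $z_t=\Delta_tv+\sigma\Delta_t^{1/2}N_t$, with fresh $N_t\sim\mathcal N(0,I_{Td})$.
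3. Decode $\hat v^{(t)}=S_t^{-1}(r_{t-1}+z_t)$.
4. Output $y_t=Z_{t\cdot}\hat v^{(t)}+\sum_{s\le t}W_{ts}a_s$.
5. Re-encode $r_t=S_{t-1}\hat v^{(t)}+z_t$.

**Handling feedback.** The state $r_t$ estimates $S_tv$. The simpler update $r_t=r_{t-1}+z_t$ gives the 4-competitive variant. Its variance calculation is unavailable when later geometries depend on earlier noise. With line 5, whatever squared error an output exposes is removed from the state, and this holds for every realization of the geometry.

**A low-memory variant for SGD.** Algorithm 1 uses $Td\times Td$ matrices. For SGD we can use a binary tree [15, 16] with a separate geometry at each node. Assume $T=2^n-1$, prepending empty steps with $x_t=0$ and $\Sigma_t=0$ if needed. Let $\ell_u$ be the largest power of two dividing $u$, and let $\mathcal D$ consist of the intervals $(u-\ell_u,u]$ for $u\le T$. The binary expansion of $t$ partitions $[t]$ into members of $\mathcal D$.

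**Algorithm 2 (Multiscale clipping).** Start with $H_J=0$ for $J\in\mathcal D$. At each nonempty step $t$:

1. Set $M_t^\top M_t=\sum_{J\ni t}|J|^{1/2}(H_J+p_t\Sigma_t)^{-1/2}$, using the smallest $p_t\ge0$ for which all these matrices are invertible and (1) holds.
2. Compute $x_t$, and add $p_t\Sigma_t$ to $H_J$ for every $J\ni t$.
3. For the interval $J$ ending at $t$, measure $z_J=\sum_{s\in J}x_s+\sigma(H_J/|J|)^{1/4}N_t$, with fresh $N_t\sim\mathcal N(0,I_d)$.
4. Output $\sum_{s\le t}a_s$ plus the sum of $z_J$ over the partition of $[t]$. Intervals consisting of empty steps contribute zero.

**Theorem 4 (SGD).** *For the SGD workload, up to universal constant factors,*
$$\mathrm{OPT}\asymp\frac1\gamma\max_{p\ge0,\ \sum_tp_t=1}\Bigg(\sum_{J\in\mathcal D}\operatorname{Tr}\Big(|J|\sum_{t\in J}p_t\Sigma_t\Big)^{1/2}\Bigg)^2 .$$
*For every adaptive sequence, Algorithm 2 satisfies (1), is $\frac1{2\sigma^2}$-zCDP, stores $O(d^2\log T)$ numbers, and has $\mathbb E\sum_t\|\xi_t\|^2\le C\sigma^2\,\mathbb E[\mathrm{OPT}]$.*

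The proof is in Appendix D. Taking $d=\gamma=1$ and $\Sigma_t=\chi_t^2$ determines, up to constants, the single-epoch mean squared error studied in [6] for every learning-rate schedule $(\chi_t)$.

## 4 Comparisons and Examples

This section uses the SGD workload. Both propositions are proved in Appendix B.

### 4.1 Keeping GeoClip's Matrices

One might keep the per-step optimal ellipsoids and optimize only the correlations.

**Proposition 1.** *For every $d$ there is a sequence on which the choice $M_t^\top M_t=\gamma\Sigma_t^{-1/2}/\operatorname{Tr}\Sigma_t^{1/2}$ has $\operatorname{cost}(M)\ge\frac{\sqrt d}2\,\mathrm{OPT}$.*

### 4.2 Rescaling a Fixed Correlated Noise

One might instead add a fixed correlated noise in the transformed space and map it back, as [5] does for geometrically decaying thresholds. Fluctuating thresholds destroy the cancellation.

**Proposition 2.** *Let $d=\gamma=1$ and $\zeta\sim\mathcal N(0,X^{-1})$, where $X\succ0$ is any fixed matrix with $X_{tt}\le1$. There are thresholds $c_t\in\{1,2\}$ such that, for $\Sigma_t=c_t^2$, adding $\sigma c_t\zeta_t$ at step $t$ gives total squared error $\Omega(T/\log^2T)\cdot\sigma^2\mathrm{OPT}$.*

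### 4.3 A Cycling Geometry

Let $d,\tau,T$ be powers of two. Let $\Sigma_t=e_ie_i^\top$, where $i$ cycles through $[d]$ and changes every $\tau$ steps. Equations (2) and (3) remain valid for these singular matrices.

A dyadic interval of length $\ell$ meets $w_\ell=\min(d,\max(1,\ell/\tau))$ coordinates. By Cauchy–Schwarz, the intervals of that length contribute at most $\sqrt{Tw_\ell}$ to $\Phi$, with equality for uniform $p$. Theorem 3 therefore gives
$$\mathrm{OPT}=(1+o(1))\,\frac{T}{\pi^2\gamma}\Big(\ln\tau+\sqrt d\,\ln\frac T{d\tau}\Big)^2\qquad\text{as }\frac T{d\tau}\to\infty .$$
Time scales below $\tau$ pay for one dimension, and scales above $d\tau$ pay for all $d$.

## 5 Conclusions

The clipping geometry can change arbitrarily, in response to the mechanism's own noise, at only a constant-factor cost relative to planning with hindsight. Achieving this requires choosing the ellipsoids together with the correlations. For SGD, the relevant covariance is a weighted average over a window, and each time scale has its own.

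**Limitations.** We do not determine the best competitive ratio for Gaussian mechanisms, which lies between 2 and 8. Each example participates once, and we do not use amplification by sampling. The matrices $\Sigma_t$ are inputs, and we do not analyze how well a particular estimator tracks the true covariance. We report no experiments.

**Broader impact.** The results concern the accuracy attainable under a fixed privacy guarantee. Using examples more than once would require additional privacy accounting.

## A Proof of Theorem 1

We use two standard facts. The first is a block form of the duality for matrix mechanisms (cf. [4]). The second is the AdaGrad inequality [14].

**Lemma 1.** *For $\Sigma_t\succeq0$ and $p\ge0$, we have $\nu(p\Sigma)^2\le\gamma\,\mathrm{OPT}\sum_tp_t$. Moreover, (3) holds.*

*Proof.* Let $B=\operatorname{diag}((p_t\Sigma_t)^{1/2})$. For every $X\succ0$,
$$\|WB\|_*^2\le\|WX^{-1/2}\|_F^2\,\|X^{1/2}B\|_F^2=\operatorname{Tr}(WX^{-1}W^\top)\sum_tp_t\operatorname{Tr}(X_{tt}\Sigma_t).$$
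This proves the first claim. It also shows that
$$\inf_{X\succ0}\big[\operatorname{Tr}(WX^{-1}W^\top)+\operatorname{Tr}(XB^2)\big]\ge2\|WB\|_* .$$
For $B\succ0$, equality holds at $X=B^{-1}|WB|B^{-1}$. For singular $B$, equality follows by replacing $B^2$ with $B^2+\epsilon I$ and letting $\epsilon\to0$. Problem (2) is convex and strictly feasible, so $\mathrm{OPT}=\sup_{p\ge0}[2\nu(p\Sigma)-\gamma\sum_tp_t]$. Optimizing the scale of $p$ gives (3). ∎

**Lemma 2.** *If $0\preceq H'\preceq H$, then $\operatorname{Tr}(H^{-1/2}(H-H'))\le2(\operatorname{Tr}H^{1/2}-\operatorname{Tr}H'^{1/2})$.*

*Proof.* Restrict to the range of $H$ and expand $\|H^{1/4}-H'^{1/2}H^{-1/4}\|_F^2\ge0$. ∎

For $c$ in the range of $H$, we have $c^\top H^{-1/2}c=\sup_w(2c^\top w-w^\top H^{1/2}w)$. Operator monotonicity of the square root therefore gives
$$c^\top H^{-1/2}c\le c^\top H'^{-1/2}c\qquad\text{if }0\preceq H'\preceq H\text{ and }c\in\operatorname{range}H'. \tag{5}$$

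**The price exists.** Let $H(p)=H_{t-1}+pW_{\cdot t}\Sigma_tW_{\cdot t}^\top$ and $\psi(p)=\operatorname{Tr}(\Sigma_tW_{\cdot t}^\top H(p)^{-1/2}W_{\cdot t})$. The range of $H(p)$ is the same for all $p>0$, so $\psi$ is continuous there. By (5), $\psi$ is nonincreasing and $\psi(p)=O(p^{-1/2})$ as $p\to\infty$.

The columns of $W_{\cdot1},\dots,W_{\cdot t}$ are linearly independent. Thus a column $c$ of $W_{\cdot t}\Sigma_t^{1/2}$ has $c^\top w\ne0$ for some $w\in\ker H_{t-1}$. It follows that
$$\psi(p)\ge\frac{(c^\top w)^2}{w^\top H(p)^{1/2}w}\to\infty\qquad\text{as }p\to0 .$$
So $\psi(p)=\gamma$ has a positive solution, and we take the smallest one. The matrix $M_t^\top M_t$ in (4) is positive definite because $W_{\cdot t}$ has full column rank and maps into the range of $H_t$.

**Privacy.** We prove privacy for $(z_1,\dots,z_T)$, which determines all outputs. Consider datasets that differ at step $s$, and fix a transcript. The two runs have the same public matrices, and their vectors $v$ differ only in block $s$. The difference $h$ satisfies $Zh=\pm W_{\cdot s}x_s$.

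Since $ZZ^\top=H_T$, we have $S_T=|Z|=Z^\top H_T^{-1/2}Z$. By (5), on every transcript,
$$\sum_th^\top\Delta_th=x_s^\top W_{\cdot s}^\top H_T^{-1/2}W_{\cdot s}x_s\le x_s^\top W_{\cdot s}^\top H_s^{-1/2}W_{\cdot s}x_s=\|M_sx_s\|^2\le1. \tag{6}$$

We conclude with the usual filter argument [17]. The quantity $h^\top\Delta_th$ is determined by $z_1,\dots,z_{t-1}$, and it vanishes for $t<s$. Let $\Lambda_t$ be the conditional likelihood ratio of $z_t$ under the first dataset relative to the second. Under the second dataset, $\Lambda_t^\alpha$ has conditional expectation $\exp(\alpha(\alpha-1)h^\top\Delta_th/(2\sigma^2))$. Hence
$$\mathbb E\prod_t\Lambda_t^\alpha\,e^{-\alpha(\alpha-1)h^\top\Delta_th/(2\sigma^2)}=1 .$$
By (6), $\mathbb E\prod_t\Lambda_t^\alpha\le e^{\alpha(\alpha-1)/(2\sigma^2)}$, which is the required Rényi bound.

**Comparison with OPT.** Write $\nu=\|Z\|_*=\operatorname{Tr}H_T^{1/2}=\operatorname{Tr}S_T$. Equality in (1) and Lemma 2 give
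$$\gamma\sum_tp_t=\sum_t\operatorname{Tr}\big(H_t^{-1/2}(H_t-H_{t-1})\big)\le2\nu .$$
Lemma 1 now yields $\nu^2\le2\nu\,\mathrm{OPT}$. Thus, on every transcript,
$$\operatorname{Tr}S_T\le2\,\mathrm{OPT}. \tag{7}$$

**Error.** We may assume $\mathbb E[\mathrm{OPT}]<\infty$. Put
$$n_t=\sigma\Delta_t^{1/2}N_t,\qquad\mu_t=r_t-S_tv,\qquad e_t=S_t^{-1}(\mu_{t-1}+n_t).$$
These vectors are supported on the first $t$ blocks, and on those blocks $\hat v^{(t)}=v+e_t$. Lines 4 and 5 give
$$\xi_t=Z_{t\cdot}e_t,\qquad\mu_t=S_{t-1}e_t+n_t .$$
The identity $S_t^2=S_{t-1}^2+Z_{t\cdot}^\top Z_{t\cdot}$ shows that $R_t=S_{t-1}S_t^{-1}$ is a contraction. It also gives
$$\|S_{t-1}e_t\|^2+\|\xi_t\|^2=\|S_te_t\|^2=\|\mu_{t-1}+n_t\|^2 .$$
Consequently,
$$\|\mu_t\|^2+\|\xi_t\|^2=\|\mu_{t-1}+n_t\|^2+2\langle R_t(\mu_{t-1}+n_t),n_t\rangle+\|n_t\|^2 .$$
Condition on everything that precedes the draw of $N_t$. Then $\mu_{t-1}$, $R_t$ and $\Delta_t$ are fixed, and the terms linear in $n_t$ have mean zero. Since $\langle R_tn_t,n_t\rangle\le\|n_t\|^2$,
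$$\mathbb E\|\mu_t\|^2+\mathbb E\|\xi_t\|^2\le\mathbb E\|\mu_{t-1}\|^2+4\sigma^2\,\mathbb E\operatorname{Tr}\Delta_t .$$
All terms are finite by (7) and induction. Summing from $\mu_0=0$ gives
$$\mathbb E\sum_t\|\xi_t\|^2\le4\sigma^2\,\mathbb E\operatorname{Tr}S_T\le8\sigma^2\,\mathbb E[\mathrm{OPT}].$$

For a fixed sequence, use $r_t=r_{t-1}+z_t$ instead. The privacy proof is unchanged. Now $\mu_t$ has covariance $\sigma^2S_t$ and $e_t=S_t^{-1}\mu_t$. By Lemma 2,
$$\mathbb E\|\xi_t\|^2=\sigma^2\operatorname{Tr}\big(S_t^{-1}(S_t^2-S_{t-1}^2)\big)\le2\sigma^2\operatorname{Tr}\Delta_t .$$
Together with (7), this gives the factor 4. ∎

**Proof of Corollary 1.** We use virtual iterates, as in [18]. Let $\bar g_t=x_t+a_t$ and $\bar\theta_t=\theta_1-\eta\sum_{s<t}\bar g_s$. Then $\theta_t=\bar\theta_t-\eta\xi_{t-1}$, with $\xi_0=0$.

The vector $\bar g_t$ is a convex combination of $g_t$ and $a_t$, so $\|\bar g_t\|\le G$. By (1) and Markov's inequality, clipping has conditional probability at most $\gamma$. The conditional mean of $\bar g_t$ is therefore $w+b$, where $w=\nabla f(\theta_t)$ and $\|b\|\le2G\gamma$. For $u=\nabla f(\bar\theta_t)$, we have $-2\langle u,w+b\rangle\le\|u-w\|^2-\|w\|^2+\|b\|^2$. Smoothness then gives
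$$\mathbb Ef(\bar\theta_{t+1})\le\mathbb Ef(\bar\theta_t)+\frac\eta2\,\mathbb E\big[L^2\eta^2\|\xi_{t-1}\|^2-\|\nabla f(\theta_t)\|^2+4G^2\gamma^2\big]+\frac{L\eta^2G^2}2 .$$
Sum over $t$ and apply Theorem 1. ∎

## B Proofs of Theorem 2 and Propositions 1 and 2

By scaling, assume $\gamma=1$. Write $A_t=M_t^\top M_t$. The first two constructions specify $d$ positive semidefinite matrices, follow them by $T-d$ zero matrices, and add $\epsilon I_d$ to all $T$ matrices. We need two estimates for such sequences.

For every vector $w$ and scalar coordinate $j$, Cauchy–Schwarz gives $w^\top X^{-1}w\ge w_j^2/X_{jj}$. Applying this to the rows of $W$ after step $d$ yields
$$\operatorname{cost}(M)\ge(T-d)\sum_{i=1}^d\max_{t\le d}\frac1{(A_t)_{ii}}. \tag{8}$$

Next, suppose $A\succ0$ satisfies $\operatorname{Tr}(A\Sigma_t)\le1$ for the $d$ unperturbed matrices. For $0<\delta<1$, let $\Gamma=(1-\delta)\mathbf1\mathbf1^\top+\delta I_d$. Then
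$$X=\frac1{1+\epsilon\operatorname{Tr}A}\Big[(\Gamma\otimes A)\oplus\frac1{\epsilon d}I_{(T-d)d}\Big]$$
is feasible in (2). As $\epsilon\to0$, each output at a time $u\ge d$ has limiting cost $\mathbf1^\top\Gamma^{-1}\mathbf1\operatorname{Tr}A^{-1}\le\operatorname{Tr}A^{-1}/(1-\delta)$. The cost of the earlier outputs does not depend on $T$. Since $\delta$ is arbitrary,
$$\limsup_{T\to\infty}\,\limsup_{\epsilon\to0}\ \mathrm{OPT}/T\le\operatorname{Tr}A^{-1}. \tag{9}$$

**Proof of Theorem 2.** Let $\pi$ be a uniformly random permutation of $[d]$. At step $t\le d$, put $j=d+1-t$ and
$$\Sigma_t=\frac2{j(j+1)}\sum_{i\le j}e_{\pi(i)}e_{\pi(i)}^\top .$$
Given $\Sigma_1,\dots,\Sigma_t$ and the rule's randomness, $\pi(j)$ is uniform on the $j$ coordinates in this sum. Constraint (1) therefore implies $\mathbb E(A_t)_{\pi(j)\pi(j)}\le(j+1)/2$. By Jensen's inequality and (8),
$$\mathbb E\operatorname{cost}(M)\ge(T-d)\sum_{j=1}^d\frac2{j+1}.$$
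The diagonal matrix with $A_{\pi(j)\pi(j)}=j$ satisfies $\operatorname{Tr}(A\Sigma_t)=1$ for every $t\le d$, and $\operatorname{Tr}A^{-1}=\sum_{j\le d}1/j$. The ratio of the two sums tends to 2 as $d\to\infty$. OPT does not depend on $\pi$, so (9) proves the claim for some permutation. ∎

**Proof of Proposition 1.** Take $\Sigma_t=I_d+(d-1)e_te_t^\top$ for $t\le d$. GeoClip's choice has $1/(A_t)_{tt}\ge\sqrt d\,(d-1+\sqrt d)\ge d^{3/2}$, so (8) gives $\operatorname{cost}(M)\ge(T-d)d^{5/2}$. In (9) we may use $A=I_d/(2d-1)$, for which $\operatorname{Tr}A^{-1}<2d^2$. ∎

**Proof of Proposition 2.** Draw the $c_t$ independently and uniformly from $\{1,2\}$. Each has variance $1/4$, and $\mathbb E\zeta_s^2\ge1/X_{ss}\ge1$. Hence $\mathbb E(\sum_{s\le t}c_s\zeta_s)^2\ge t/4$. Some sequence of thresholds thus has total error at least $\sigma^2T^2/8$. The ordinary binary tree mechanism with threshold 2 shows that $\mathrm{OPT}=O(T\log^2T)$. ∎

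## C Proof of Theorem 3

Let $\phi_k$ be the sum of $\phi(J)$ over the dyadic intervals of length $T/2^k$, with $\phi_k=0$ for $k>n$. Concavity of $Q\mapsto\operatorname{Tr}Q^{1/2}$ gives $\phi_0\ge\phi_1\ge\cdots$. Write $Q_J=\operatorname{diag}(Q_t)_{t\in J}$. For complex vectors $u,w$ indexed by $J$,
$$\|(uw^*\otimes I_d)Q_J^{1/2}\|_*=\|u\|\operatorname{Tr}\Big(\sum_{t\in J}|w_t|^2Q_t\Big)^{1/2}\le\|u\|_\infty\|w\|_\infty\,\phi(J). \tag{10}$$

**Passing to the sign matrix.** As in [19], we replace the triangular matrix by a skew-circulant one. Let $K_b$ be the $b\times b$ matrix with entries $\frac12\operatorname{sign}(i-j)$. Define
$$Y_J=(K_{|J|}\otimes I_d)Q_J^{1/2},\qquad s_k=\sum_{J\text{ dyadic},\ |J|=T/2^k}\|Y_J\|_* .$$
Then $s_n=0$. The prefix-sum matrix equals $K_T+\frac12(\mathbf1\mathbf1^\top+I_T)$, so (10) gives
$$|\nu(Q)-s_0|\le\tfrac12(\phi_0+\phi_n)\le\phi_0. \tag{11}$$

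For even $b$, summing a geometric series shows that $K_b$ has orthonormal eigenvectors $(b^{-1/2}e^{\mathrm i\omega j})_{j\le b}$ with eigenvalues $-\frac{\mathrm i}2\cot(\omega/2)$. Here $\omega=\pm(2h-1)\pi/b$ and $1\le h\le b/2$. For $1\le q\le b/2$, let $P$ be the real orthogonal projection onto the eigenvectors with $h\le q$. Every diagonal entry of $P$ equals $2q/b$, and every diagonal entry of $P|K_b|$ equals
$$\kappa(q)=\frac1b\sum_{h\le q}\cot\frac{(2h-1)\pi}{2b}.$$
Since $1/x-1\le\cot x\le1/x$ on $(0,\pi/2]$,
$$\tfrac1\pi\ln(2q)-\tfrac12\le\kappa(q)\le\tfrac1\pi\ln(2q)+1. \tag{12}$$

**Lemma 3.** *Let $b=2^l$, where $l\ge1$ and $k+l\le n$. For every integer $1\le q\le b/2$,*
$$\Big(1-\frac{2q}b\Big)s_{k+l}+\Big(\frac{\ln(2q)}\pi-2\Big)\phi_{k+l}\ \le\ s_k\ \le\ s_{k+l}+\Big(\frac{\ln b}\pi+1\Big)\phi_k .$$

*Proof.* Split an interval $J$ of length $T/2^k$ into cells $J_1,\dots,J_b$ of common length $\ell$. Then
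$$Y_J=\bigoplus_iY_{J_i}+Y',\qquad Y'=(K_b\otimes\mathbf1_\ell\mathbf1_\ell^\top\otimes I_d)\,Q_J^{1/2}.$$
Expand $K_b$ in its eigenvectors and apply (10) to each term. This gives $\|Y'\|_*\le\kappa(b/2)\phi(J)$. Summing over $J$ proves the upper bound.

For the lower bound, we construct one contraction that tests both summands. Let $E=I_b\otimes\ell^{-1/2}\mathbf1_\ell\otimes I_d$, an isometry onto the vectors that are constant on each cell. By polar decomposition, the vertical stack of $(Q_t^{1/2})_{t\in J_i}$ equals $O_i(\sum_{t\in J_i}Q_t)^{1/2}$, where $O_i^\top O_i=I_d$. Put
$$O=\bigoplus_iO_i,\qquad D=\bigoplus_i\Big(\ell\sum_{t\in J_i}Q_t\Big)^{1/2},\qquad\varphi=\operatorname{Tr}D=\sum_i\phi(J_i).$$
Then $Y'=E(K_b\otimes I_d)DO^\top$.

Let $F=(I-EE^\top)\bigoplus_iY_{J_i}$. This matrix is block diagonal over the cells. The part removed from $Y_{J_i}$ has the form $(\mathbf1w^\top\otimes I_d)Q_{J_i}^{1/2}$ with $\|w\|_\infty\le\frac12$. By (10),
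$$\|Y_J\|_*\ge\|F+Y'\|_*-\varphi/2,\qquad\|F\|_*\ge\sum_i\|Y_{J_i}\|_*-\varphi/2. \tag{13}$$

Take polar decompositions $K_b=V|K_b|$ and $F=U_F|F|$, where $V$ is orthogonal and $U_F$ is a partial isometry with the same range as $F$. Define
$$\Pi=O(P\otimes I_d)O^\top,\qquad U=E(VP\otimes I_d)O^\top+U_F(I-\Pi).$$
The matrix $\Pi$ is an orthogonal projection, and $E^\top U_F=0$. Thus $U^\top U\preceq\Pi+(I-\Pi)=I$. The same orthogonality removes the cross terms in
$$\|F+Y'\|_*\ge\operatorname{Tr}\big(U^\top(F+Y')\big)=\operatorname{Tr}\big((P|K_b|\otimes I_d)D\big)+\operatorname{Tr}\big((I-\Pi)|F|\big).$$
The first trace on the right is $\kappa(q)\varphi$. In the second, $|F|$ is block diagonal, and the $i$-th diagonal block of $\Pi$ is $\frac{2q}bO_iO_i^\top\preceq\frac{2q}bI$. The second trace is therefore at least $(1-\frac{2q}b)\|F\|_*$. Combine this with (12) and (13), and sum over $J$. ∎

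**Upper bound.** Put $c=\ln2/\pi$. Apply Lemma 3 with $l=m$ at $k=0,m,2m,\dots$, shortening the last step if necessary. Since $\phi_k$ is nonincreasing,
$$s_0\le(cm+1)\sum_{i\ge0}\phi_{im}\le\Big(c+\frac1m\Big)(\Phi+m\phi_0).$$

**Lower bound.** We may assume that $m$ exceeds a large universal constant, since otherwise the lower bound is trivial after enlarging $C$. For $i\ge1$, let $l_i=m+i$ and $k_i=l_1+\dots+l_i$, with $k_0=0$. Whenever $k_i\le n$, apply Lemma 3 with
$$k=k_{i-1},\qquad l=l_i,\qquad2q=2^{\,l_i-\lceil2\log_2l_i\rceil}.$$
Then $2q/b\le l_i^{-2}$. Also $\frac1\pi\ln(2q)-2\ge c(1-\epsilon_m)l_{i+1}$, where $\epsilon_m=C\ln m/m<1$. Hence
$$s_{k_{i-1}}\ge(1-l_i^{-2})s_{k_i}+c(1-\epsilon_m)\,l_{i+1}\phi_{k_i}.$$
We have $\prod_i(1-l_i^{-2})\ge1-1/m$. Monotonicity gives $\sum_{i\ge1}l_{i+1}\phi_{k_i}\ge\Phi-(m+1)\phi_0$. Iterating the last inequality therefore yields
$$s_0\ge c\,(1-\epsilon_m)(1-1/m)\big(\Phi-(m+1)\phi_0\big).$$
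The two bounds on $s_0$ and (11) prove the theorem. ∎

## D Proof of Theorem 4

For $Q_t\succeq0$, let $\Psi(Q)=\sum_{J\in\mathcal D}\phi(J)$. We first show that
$$\nu(Q)\le\Psi(Q)\le C\nu(Q). \tag{14}$$
The interval $J=(u-\ell_u,u]$ appears in the partition of $[t]$ exactly when $u\le t<u+\ell_u$, which holds for $|J|$ values of $t$. The prefix-sum matrix is thus a sum of all-ones $|J|\times|J|$ blocks, one for each $J\in\mathcal D$. The triangle inequality gives $\nu\le\Psi$.

For the other direction, partition $[T]$ into consecutive intervals $J_1,\dots,J_n$ of lengths $2^{n-1},\dots,1$. Every member of $\mathcal D$ is a dyadic subinterval of one of them. Let $\nu_i$ be the nuclear norm of the submatrix of $W\operatorname{diag}(Q_t^{1/2})$ with rows and columns in $J_i$. Theorem 3, with a sufficiently large fixed $m$, gives
$$\Psi\le C\sum_i\big(\nu_i+\phi(J_i)\big).$$
Submatrices with pairwise disjoint row sets and pairwise disjoint column sets have nuclear norms summing to at most $\nu$. Hence $\sum_i\nu_i\le\nu$. The submatrix with rows $J_{i+1}$ and columns $J_i$ has nuclear norm $\phi(J_i)/\sqrt2$, so $\sum_{i<n}\phi(J_i)\le\sqrt2\,\nu$. Finally, $\phi(J_n)=\nu_n$. This proves (14). Prepending empty steps does not change $\nu$, so (3) gives the formula for OPT.

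Now consider Algorithm 2. Let $H_{J,t}$ be the value of $H_J$ after step $t$, and let $H_J$ denote its final value. Each of these matrices is zero or positive definite. The left side of (1) is continuous and nonincreasing in $p_t>0$, and it tends to zero as $p_t\to\infty$. It diverges as $p_t\to0$ if $H_{J,t-1}=0$ for some $J\ni t$. Thus $p_t$ exists, and (1) is an equality whenever $p_t>0$.

**Privacy.** On every transcript, the total squared sensitivity of the normalized measurements to example $t$ is
$$\sum_{J\ni t}|J|^{1/2}x_t^\top H_J^{-1/2}x_t\le\sum_{J\ni t}|J|^{1/2}x_t^\top H_{J,t}^{-1/2}x_t=\|M_tx_t\|^2\le1,$$
by (5). The argument following (6) gives $\frac1{2\sigma^2}$-zCDP.

**Error.** Write $\Psi=\Psi(p\Sigma)$. Applying Lemma 2 within each interval gives
$$\gamma\sum_tp_t=\sum_{J\in\mathcal D}|J|^{1/2}\sum_{t\in J}\operatorname{Tr}\big(H_{J,t}^{-1/2}p_t\Sigma_t\big)\le2\Psi .$$
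By (14) and Lemma 1, $\Psi^2\le C^2\nu(p\Sigma)^2\le2C^2\,\Psi\,\mathrm{OPT}$. Therefore $\Psi\le2C^2\,\mathrm{OPT}$ on every transcript.

We may again assume $\mathbb E[\mathrm{OPT}]<\infty$. The covariance of each node's noise is fixed before that noise is drawn. The node noises are therefore square-integrable martingale differences, and their cross terms vanish in expectation. Node $J$ is used in $|J|$ outputs, so
$$\mathbb E\sum_t\|\xi_t\|^2=\sigma^2\,\mathbb E\sum_{J\in\mathcal D}|J|\operatorname{Tr}(H_J/|J|)^{1/2}=\sigma^2\,\mathbb E\Psi\le2C^2\sigma^2\,\mathbb E[\mathrm{OPT}].$$

**Memory.** At step $t$, the algorithm needs only the intervals containing $t$ and those in the partition of $[t]$. There are $O(\log T)$ of these, and each stores at most one $d\times d$ matrix and one vector. ∎
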